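# A Cut Proof of Iterative Refinement for Continuous Time Service Network Design

Claude

*Autonomous unpublished manuscript*

Carriers that consolidate freight must decide both where and when each shipment moves. Boland, Hewitt, Marshall, and Savelsbergh showed that, with integer time data and free, unlimited holding, these decisions can be optimized by iteratively refining a partially time-expanded network. Their proof that such a network gives a lower bound rebuilds the itinerary of every shipment. We ask: "Can the bound be proved without rebuilding any itinerary?" It can, using one cut per shipment and one inequality, under the original hypotheses. We also give a short proof that the algorithm terminates with an optimal solution whenever one exists, provided each refinement lengthens a too-short arc ending no later than a fixed time. This condition is automatic under the original assumption that time points come from a finite set, and it can always be met without that assumption.

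*Key words*: service network design, time-expanded network, cuts over time

## 1. Introduction

Two shipments can share a trailer only if they are at the same terminal at the same time. Planning models for consolidation carriers are therefore often built on a time-expanded network, which has a copy of each terminal for each point in time. A fine time grid makes such a model accurate, but also very large.

Boland et al. (2017) resolved this conflict for the *Continuous Time Service Network Design Problem* (CTSNDP). Their algorithm keeps only some time points, underestimates travel times, and adds time points until the solution it finds can be operated with the true travel times. Their main result is that the algorithm terminates with an optimal solution (their Theorem 4). Most of the work lies in showing that each partial network yields a relaxation (their Theorem 2).

The standard proof of the relaxation moves every dispatch to an earlier time point and then reassembles each shipment's itinerary. The first step is immediate, and the bookkeeping is all in the second. This raises a question: **Can the reassembly be skipped?** We show that it can. Record the earliest time at which a shipment can reach each terminal on the moved dispatches. These times define a cut in the *full* network that the original flow cannot cross, so the shipment reaches its destination on time.

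The paper contributes (1) a cut proof of the relaxation theorem under its original hypotheses, and (2) a short proof of optimal termination that covers every run whose time points stay in a finite set, as the original proof assumes, and also some runs with no such set fixed in advance. No earlier result is used. The problem, the algorithm, and the idea of moving dispatches earlier are due to Boland et al.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 contains the algorithm and all proofs. Section 5 compares the argument with its predecessors, and Section 6 concludes.

## 2. Literature review

Time-expanded networks go back to Ford and Fulkerson (1958). Cuts over time, described by one threshold time per location, are a classical tool for maximum flows; see Anderson et al. (1982) and Skutella (2009). Chawla and Sheridan (2026) use such thresholds to compare the cuts of condensed and full time-expanded networks. Our cut is of this kind.

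The method of Boland et al. (2017) is now called dynamic discretization discovery. Marshall et al. (2021) develop a version based on time intervals, Shu et al. (2025) propose new relaxation and refinement strategies, and Helber (2026) discretizes each arc separately. Van Dyk and Koenemann (2023a) treat packet routing with bounded storage and bound the number of iterations by a count of timed nodes. Our termination proof also counts nodes.

Two later proofs are closest to ours. Van Dyk and Koenemann (2023b, Theorem 3.1) present the original argument in a compact path-by-path form. Helber et al. (2026, Lemma 3.2) give a very short proof for a different relaxation, defined by assigning time intervals to consolidations. We return to both in Section 5. We know of no earlier proof of the relaxation theorem by cuts.

## 3. Problem description

Let $\mathcal D=(\mathcal N,\mathcal A)$ be a finite directed network of locations, called the *flat* network. Arc $(i,j)$ has a travel time $tt_{ij}\in\mathbb N_{>0}$, a unit flow cost $c_{ij}>0$, a trailer cost $f_{ij}>0$, and a trailer capacity $u_{ij}\in\mathbb N_{>0}$. Each commodity $k$ in a finite set $\mathcal K$ is an unsplittable quantity $q_k>0$, available at $o_k$ at time $e_k\in\mathbb N_{\ge0}$ and due at $d_k$ at time $l_k\in\mathbb N_{\ge0}$. Put $L=\max_k l_k$.

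A *time-expanded network* $\mathcal D_{\mathcal T}$ has a finite set $\mathcal T_i\subset\mathbb N_{\ge0}$ of time points for each location $i$, and a node $(i,t)$ for each $t\in\mathcal T_i$. *Holding arcs* lead from each time point of a location to the next, and are free and uncapacitated. There is also a set $\mathcal A_{\mathcal T}$ of *dispatch arcs*. Each is a copy $((i,t),(j,t'))$ of a flat arc $(i,j)$ and inherits its data $tt,c,f,u$. We call $t'$ its *head time*, and we allow $t'<t$.

The problem SND($\mathcal D_{\mathcal T}$) is to minimize

$$\sum_{a\in\mathcal A_{\mathcal T}}\Big(f_a y_a+\sum_{k\in\mathcal K}c_a q_k x^k_a\Big)$$

subject to

$$x^k(\delta^+(v))-x^k(\delta^-(v))=\mathbf 1[v=(o_k,e_k)]-\mathbf 1[v=(d_k,l_k)]\quad\text{for all nodes } v \text{ and all } k, \tag{1}$$

$$\sum_{k\in\mathcal K}q_k x^k_a\le u_a y_a\quad\text{for all } a\in\mathcal A_{\mathcal T}. \tag{2}$$

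Here $\delta^+(v)$ and $\delta^-(v)$ are the arcs leaving and entering $v$, the variable $x^k_a\in\{0,1\}$ is defined on all arcs, and $y_a\in\mathbb N_{\ge0}$ counts trailers on dispatch arcs.

The *full network* $\hat{\mathcal D}$ has time points $0,1,\dots,L$ at every location, and its dispatch arcs are all copies $((i,t),(j,t+tt_{ij}))$ between these nodes. CTSNDP is the problem SND($\hat{\mathcal D}$).

## 4. The algorithm for CTSNDP and its correctness

The lower bound rests on three properties introduced by Boland et al.

**Property 1.** Each commodity $k$ has $e_k\in\mathcal T_{o_k}$ and $l_k\in\mathcal T_{d_k}$.

**Property 2.** A copy of $(i,j)$ leaving $(i,t)$ has head time at most $t+tt_{ij}$.

**Property 3.** Whenever $(i,j)\in\mathcal A$ and $t\in\mathcal T_i$, some copy of $(i,j)$ leaves $(i,t)$.

We write $\rho_i(t)=\max\{s\in\mathcal T_i: s\le t\}$ when this set is nonempty.

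**Theorem 1.** *Let $\mathcal D_{\mathcal T}$ satisfy Properties 1–3. For every feasible solution $(\bar x,\bar y)$ to CTSNDP, there is a feasible solution $(x,y)$ to SND($\mathcal D_{\mathcal T}$) of no greater cost in which no commodity traverses any flat arc more often than it does in $\bar x$.*

*Proof.* For each dispatch arc $a=((i,t),(j,t+tt_{ij}))$ of $\hat{\mathcal D}$ for which $\rho_i(t)$ exists, use Property 3 to choose a copy $\mu(a)\in\mathcal A_{\mathcal T}$ of $(i,j)$ leaving $(i,\rho_i(t))$. Call an arc of $\mathcal D_{\mathcal T}$ *open to* $k$ if it is a holding arc or equals $\mu(a)$ for some $a$ with $\bar x^k_a=1$.

Fix $k$. Let $\theta_i$ be the least $s$ such that open arcs lead from $(o_k,e_k)$ to $(i,s)$, with $\theta_i=\infty$ if there is none. Let $S$ be the set of nodes $(i,t)$ of $\hat{\mathcal D}$ with $t\ge\theta_i$.

No arc with $\bar x^k_a=1$ leaves $S$. This is clear for holding arcs. If $a=((i,t),(j,t+tt_{ij}))$ and $t\ge\theta_i$, then $\rho_i(t)$ exists and is at least $\theta_i$, because $\theta_i\in\mathcal T_i$. So $k$ can hold at $i$ and take $\mu(a)$, and Property 2 gives

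$$\theta_j\le\rho_i(t)+tt_{ij}\le t+tt_{ij}. \tag{3}$$

Since $S$ contains $(o_k,e_k)$, summing (1) for $\bar x^k$ over $S$ shows that $S$ also contains $(d_k,l_k)$. Thus $\theta_{d_k}\le l_k$, and there is a simple open path from $(o_k,e_k)$ to $(d_k,l_k)$.

Let $x^k$ be the incidence vector of this path, and put $y_b=\sum_{a:\mu(a)=b}\bar y_a$. Then (1) holds, and by the definition of open arcs,

$$x^k_b\le\sum_{a:\mu(a)=b}\bar x^k_a\quad\text{for all } b\in\mathcal A_{\mathcal T}. \tag{4}$$

Hence $\sum_k q_kx^k_b\le\sum_{a:\mu(a)=b}u_a\bar y_a=u_by_b$, which is (2). As $a$ and $\mu(a)$ are copies of the same flat arc, neither the number of trailers nor any commodity's number of traversals increases on any flat arc. So the cost does not increase. Q.E.D.

The algorithm maintains one further property, also due to Boland et al.

**Property 4.** For each dispatch arc $((i,t),(j,t'))$, the interval $(t',t+tt_{ij}]$ contains no point of $\mathcal T_j$.

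Properties 2–4 together say exactly that

$$\mathcal A_{\mathcal T}=\big\{\big((i,t),(j,\rho_j(t+tt_{ij}))\big):(i,j)\in\mathcal A,\ t\in\mathcal T_i\big\}, \tag{5}$$

with all these values of $\rho$ defined. A dispatch arc $((i,t),(j,t'))$ is *short* if $t'<t+tt_{ij}$. To *lengthen* it is to add $t+tt_{ij}$ to $\mathcal T_j$ and recompute the dispatch arcs by (5).

**Algorithm 1** Solve-CTSNDP

**Require:** An instance of CTSNDP and a constant $B\ge L$

1. Choose any $\mathcal D_{\mathcal T}$ with Properties 1–4.
2. Find an optimal solution $(x,y)$ to SND($\mathcal D_{\mathcal T}$). If there is no feasible solution, report that CTSNDP is infeasible and stop.
3. Try to convert $(x,y)$ into a feasible solution to CTSNDP of no greater cost, by any method that succeeds at least when no commodity uses a short arc. On success, return the converted solution and stop.
4. Lengthen finitely many short arcs, including at least one with head time at most $B$. Go to Step 2.

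The original algorithm does not mention $B$, but its termination proof assumes that all time points come from a fixed finite set. If $B$ is an upper bound on that set, the condition in Step 4 excludes no short arc. The next theorem therefore contains the original one.

**Theorem 2.** *Every step of Algorithm 1 can be carried out. However its choices are made, it stops after finitely many iterations, and it either returns an optimal solution to CTSNDP or correctly reports infeasibility.*

*Proof.* Sections 4.1–4.3 check that the steps can be carried out and that Properties 1–4 hold throughout. By Theorem 1, a report of infeasibility is correct, and a returned solution costs no more than any feasible solution to CTSNDP.

Suppose the algorithm never stops. Then, for some location $j$, it infinitely often lengthens an arc with head $(j,t')$ and $t'\le B$. By Property 4, the integer added by such an operation is new to $\mathcal T_j$ and is smaller than every point of $\mathcal T_j$ above $B$. These integers are distinct and nonnegative, so one of them, say $r$, exceeds $B$. All later ones then lie in $\{0,\dots,r\}$, which is impossible. Q.E.D.

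Some restriction in Step 4 is necessary. Take an instance on which the first conversion fails, and add a separate directed 2-cycle to the flat network, with time point 0 at both new locations. The dispatch arc leaving a latest node of these two locations is always short. It can be lengthened forever without affecting any commodity.

Boland et al. strengthen SND($\mathcal D_{\mathcal T}$) with the inequalities $\sum_{a\in\mathcal A_{\mathcal T}}tt_ax^k_a\le l_k-e_k$, and by barring each commodity from flat arcs that it cannot use and still arrive on time. Every feasible solution to CTSNDP obeys these restrictions, and they persist when flat arcs are traversed less often. Both theorems therefore hold for the strengthened model, with the same proofs.

The original relaxation proof also asserts that an optimal solution keeps its flat paths, consolidations, and cost. Theorem 2 does not need this, but it is easily recovered.

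**Observation 1.** If $(\bar x,\bar y)$ in Theorem 1 is optimal, then each commodity follows a simple flat path, since holding is cheaper than a round trip. Its open path must traverse every arc of that flat path, so it uses $\mu(a)$ for every dispatch arc $a$ with $\bar x^k_a=1$, and (4) is an equality. Moreover, $\bar y$ places no trailers on unused arcs. Hence the flat paths, consolidations, and cost are all preserved.

### 4.1. Creating the first network

Take time point 0 at every location, add the points required by Property 1, and define the dispatch arcs by (5). Every required value of $\rho$ exists, so Properties 1–4 hold.

### 4.2. Refining the network

Lengthening a short arc with head $(j,t')$ adds a node $(j,r)$ with $r>t'$. For each flat arc $(j,m)$, the value $\rho_m(t'+tt_{jm})$ was defined, so $\rho_m(r+tt_{jm})$ is defined too. Thus (5) still makes sense, and Properties 1–4 persist. The effect on dispatch arcs is to create those leaving $(j,r)$, and to redirect to $(j,r)$ those into $(j,t')$ whose true arrival time is at least $r$. This is the update that Boland et al. describe.

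Step 4 always has an eligible arc. In an optimal solution, each $x^k$ is the incidence vector of a path, because any cycle in its support contains a dispatch arc and could be removed at a saving. If conversion fails, some commodity $k$ uses a short arc. Time never decreases after the *last* short arc on its path, so that arc has head time at most $l_k\le B$.

### 4.3. Converting a solution

Suppose no commodity uses a short arc. Then the path of commodity $k$ moves forward in time from $e_k$ to $l_k$, using only holding arcs and dispatch arcs of the true length. Subdividing its holding arcs makes it a path in $\hat{\mathcal D}$. Keeping the trailers on the used arcs gives a feasible solution to CTSNDP of no greater cost, as Step 3 requires.

A method that also tries other dispatch times, such as the linear program of Boland et al., may stop the algorithm sooner. The proof does not depend on it.

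## 5. A comparison with earlier proofs

Boland et al. construct the relaxed solution by induction over all dispatches in time order, assigning holding variables separately at origins, intermediate locations, and destinations. Three further lemmas show that refinement preserves the network properties. Here those lemmas are replaced by formula (5), which Boland et al. themselves observe and which Van Dyk and Koenemann (2023b) also take as a definition.

Van Dyk and Koenemann (2023b) map each path arc by arc and reconnect the images with holding arcs. They assume time point 0 at every location, as well as Property 4. To carry out that argument under Properties 1–3 alone, one must extract paths from the given flows, show that the rounded times exist along each path, and check the connections at the origin, between consecutive dispatches, and at the destination. The cut proof replaces these tasks with the single check (3), made on one arc in isolation. A rounded time is needed only where the commodity is already known to arrive, and there it exists automatically. The rounding map is the same in both proofs, and the saving lies in its verification.

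The relaxation argument of Helber et al. (2026) takes fewer lines than ours, but it proves a different statement. Their solutions are lists of flat paths and consolidations, and their relaxation asks only for compatible time intervals. To obtain Theorem 1 from it, one must still turn flows into such lists and turn the intervals back into flows on $\mathcal D_{\mathcal T}$. The latter step is the reassembly that the cut avoids.

## 6. Conclusions and Future Work

Under Properties 1–3, the earliest arrival times in a partial network define a cut of the full network that the true flow cannot cross. This gives the lower bound. Counting time points then gives optimal termination, as long as each refinement lengthens a short arc with head time at most a fixed bound.

The argument depends on free, unlimited holding, which lets every holding arc be open to every commodity. We leave open whether a similar cut argument can simplify the analysis of models with holding costs or storage limits.
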